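# A Complexity Dichotomy for Conflict Resolution by Neutral, Relevance-Sensitive Revision Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi, Liu and Bell resolve conflicts in a stratified knowledge base by revising one stratum after another. They ask how the revision operator should be chosen, given the complexity of inference and the size of the result. We answer this for all *admissible* operators. These satisfy the postulates (R1), (R3) and (R5), treat equivalent new formulae alike, commute with renaming, ignore atoms absent from the base, and revise unrelated parts of a base separately.

The answer depends on the single postulate (R6). If it fails, inference is $\Pi^p_{k+1}$-hard with $k$ strata and PSPACE-hard in general, and the results have no polynomial-size propositional representation unless the polynomial hierarchy collapses. This already happens for strata made of independent pieces of bounded size. If (R6) holds, such strata give results of polynomial size, and inference from arbitrary strata costs at most two quantifiers more than comparing two interpretations. Among the operators generated by symmetric, separable selection rules, all but Dalal's operator and the cardinality-maximal operator are PSPACE-hard.

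## 1 Introduction

Priorities are a standard means of restoring consistency. When a knowledge base is divided into strata, conflicts can be resolved from the most reliable stratum downwards, as in Disjunctive Maxi-Adjustment (Benferhat et al. 2004). Qi, Liu and Bell (2005) made this a general scheme, in which any revision operator may be used to revise each stratum by what has been accepted so far. They studied Dalal's operator and the cardinality-maximal operator. They left open how to choose among the others, and suggested complexity and size as the criteria.

Much is known about individual operators. Inference after one revision is in $\Delta_2^p$ for Dalal's operator, but $\Pi_2^p$-complete for those of Satoh, Winslett, Borgida and Forbus and for inclusion-maximal base revision (Eiter and Gottlob 1992). Nebel (1998) classified further base revision schemes, and Cadoli et al. (1999) determined which classical operators have compact results. Sequences of several standard iterated revision operators stay in $\Delta_2^p$ (Liberatore 2021). Nesting inclusion-based constructions can lead to PSPACE (Eiter and Gottlob 1996). The closest earlier result is that inference from nested circumscription is $\Pi^p_{k+1}$-complete at depth $k$ and PSPACE-complete in general (Cadoli et al. 2005).

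These lower bounds all use the definition of the operator concerned. The lower bounds that we know to follow from postulates alone are NP- and coNP-hardness (Nebel 1998), which do not distinguish cheap operators from expensive ones.

In this paper, we derive the distinction from postulates. For the admissible operators of Section 3, we show that *one violation of (R6), on any base, suffices to simulate every quantified Boolean formula*. Admissible operators satisfying (R6) reduce instead to a single lexicographic minimization. The operator need not come from a distance or a preference relation, and it need not be computable.

Using one minimization for each quantifier block is an idea from Cadoli et al. (2005). The new step is to extract, from an unknown operator, exponentially many comparisons that do not interfere with one another.

Section 2 recalls the revision-based scheme, and Section 3 introduces admissible operators. Section 4 treats those satisfying (R6). Section 5 treats the others and states the dichotomy. Particular operators are discussed in Section 6, and Section 7 concludes.

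## 2 Stratified Knowledge Bases

Formulae are built from a countably infinite set of atoms and the constants $\top,\bot$. A *base* $S$ is a finite consistent set of formulae. We write $at(S)$ for its atoms and $\Omega_S$ for the set of assignments to them. The restriction of an interpretation $\omega$ to $at(S)$ is $\omega|_S$, and $\phi|_S=\{\omega|_S:\omega\models\phi\}$. For $A\subseteq\Omega_S$, $form(A)$ is a formula over $at(S)$ whose set of models is $A$.

A *stratified knowledge base* is a sequence $K=(S_1,\dots,S_k)$ of bases, the most reliable first. An *operator* $\circ$ maps a base $S$ and a formula $\phi$ to a formula $S\circ\phi$. Up to logical equivalence, both algorithms of Qi et al. (2005) compute the following.

**Definition 1** *Given $K$ and a sure formula $\phi$, let $\delta_0=\phi$ and*
$$\delta_i=\begin{cases}\delta_{i-1}\wedge\bigwedge S_i&\text{if this is satisfiable,}\\ S_i\circ\delta_{i-1}&\text{otherwise.}\end{cases}$$
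*The* result *is $\delta_k$. The* inference problem *asks, given $K$, $\phi$ and $\psi$, whether $\delta_k\models\psi$.*

**Definition 2** *An operator is* compact *on a class of inputs $(K,\phi)$ if each result has the same consequences, over the atoms of the input, as some formula of polynomial length. That formula may use new atoms.*

This is query-compactability in the sense of Cadoli et al. (1999).

**Definition 3** *An input is* $c$-local *if each stratum is a union of bases, called* pieces, *that have length at most $c$ and pairwise disjoint sets of atoms. Each occurrence of an atom counts as one symbol. The sure formula is unrestricted.*

We write PH for the polynomial hierarchy. Truth of quantified Boolean formulae is PSPACE-complete, and it is $\Pi_k^p$-complete for $k$ alternating blocks beginning with $\forall$ (Stockmeyer 1976). If $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, then PH collapses (Yap 1983).

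## 3 Admissible Revision Operators

We use the following postulates of Katsuno and Mendelzon (1991).

(R1) $S\circ\phi\models\phi$.

(R3) If $\phi$ is satisfiable, so is $S\circ\phi$.

(R4′) If $\phi\equiv\psi$, then $S\circ\phi\equiv S\circ\psi$.

(R5) $(S\circ\phi)\wedge\psi\models S\circ(\phi\wedge\psi)$.

(R6) If $(S\circ\phi)\wedge\psi$ is satisfiable, then $S\circ(\phi\wedge\psi)\models(S\circ\phi)\wedge\psi$.

Postulate (R4′) weakens their (R4) so as to allow formula-based operators. We do not need their (R2), since Definition 1 handles the consistent case itself. We add three independence conditions.

(N) *Neutrality.* For every permutation $\sigma$ of the atoms, $\sigma(S)\circ\sigma(\phi)\equiv\sigma(S\circ\phi)$.

(I) *Irrelevance.* $S\circ\phi\equiv\phi\wedge(S\circ form(\phi|_S))$.

(S) *Splitting.* If $S\cup\{\phi\}$ and $S'\cup\{\phi'\}$ share no atom, then
$$(S\cup S')\circ(\phi\wedge\phi')\equiv(S\circ\phi)\wedge(S'\circ\phi').$$

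Condition (N) is a form of language independence (Marquis and Schwind 2014). Condition (I) says that a base judges interpretations only by the atoms it mentions. Condition (S) is a product form of the relevance principle of Parikh (1999).

**Definition 4** *An operator is* admissible *if it satisfies (R1), (R3), (R4′), (R5), (N), (I) and (S).*

Section 6.1 shows that Dalal's, Satoh's, the cardinality-maximal and the inclusion-maximal operators are admissible.

Call a function $C$ on the nonempty subsets of a finite set *ranked* if $C(A)=\min(A,\le)$ for some fixed total pre-order $\le$.

**Lemma 1** *Let $\circ$ be admissible. For each base $S$ there is a function $C_S$ on the nonempty subsets of $\Omega_S$ such that, for satisfiable $\phi$,*
$$Mod(S\circ\phi)=\{\omega\models\phi:\ \omega|_S\in C_S(\phi|_S)\}.\tag{1}$$
*It has the following properties.*

(C1) $\emptyset\ne C_S(A)\subseteq A$.

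(C2) *If $B\subseteq A$ is nonempty, then $C_S(A)\cap B\subseteq C_S(B)$.*

*Moreover, $\circ$ satisfies (R6) iff every $C_S$ is ranked.*

**Proof:** The formula $S\circ form(A)$ does not depend on any atom outside $at(S)$, since by (N) such an atom can be exchanged with a fresh one. Let $C_S(A)$ be its set of models in $\Omega_S$. Then (I) gives (1), (R1) and (R3) give (C1), and (R4′) and (R5) give (C2).

A function satisfying (C1) is ranked iff $C_S(B)=C_S(A)\cap B$ whenever $B\subseteq A$ meets $C_S(A)$ (Arrow 1959). This condition follows from (R5) and (R6). Conversely, applying it to $A=\phi|_S$ and $B=(\phi\wedge\psi)|_S$ gives (R6), by (1). ∎

**Example 1** *Let $S=\{p,q,r\}$, and identify an assignment with its set of false atoms. For Satoh's operator, $C_S$ selects the inclusion-minimal sets. Put $x=\{p\}$, $y=\{p,q\}$ and $z=\{r\}$. Then $C_S(\{x,y,z\})=\{x,z\}$, but $C_S(\{y,z\})=\{y,z\}$. So $C_S$ is not ranked.*

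The *comparison problem* $\mathrm{Cmp}$ of an admissible operator asks, given $S$ and $x,x'\in\Omega_S$, whether $x\in C_S(\{x,x'\})$.

## 4 Operators Satisfying (R6)

The first step of the next proof extends Proposition 3 of Qi et al. (2005), which concerns Dalal's operator.

**Proposition 1** *Let $\circ$ be admissible and satisfy (R6). Then inference is in $\Sigma_2^{p,\mathrm{Cmp}}\cap\Pi_2^{p,\mathrm{Cmp}}$. For each fixed $c$, the result of every $c$-local input is logically equivalent to a formula of polynomial length.*

**Proof:** Take the total pre-order of $C_{S_i}$ and move all models of $S_i$ into a new lowest level. This induces a total pre-order $\le_i$ on interpretations, with $Mod(\delta_i)=\min(Mod(\delta_{i-1}),\le_i)$. Hence
$$Mod(\delta_k)=\min(Mod(\phi),\le),$$
where $\le$ is the lexicographic combination of $\le_1,\dots,\le_k$. This pre-order is decidable in polynomial time with the oracle $\mathrm{Cmp}$. Now $\delta_k\models\psi$ iff
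$$\forall\omega\,\exists\omega'\ \big(\omega\models\phi\wedge\neg\psi\ \Rightarrow\ \omega'\models\phi\text{ and }\omega'<\omega\big).$$
The quantifiers can be exchanged, because $\le$ is total and a minimal model of $\phi$ can serve as $\omega'$ for all $\omega$. This proves the first assertion.

For the second, we may assume that $\phi$ is satisfiable. Fix $\omega^*\models\delta_k$. Then $\delta_k\equiv\phi\wedge\bigwedge_i\chi_i$, where $\chi_i$ defines the $\le_i$-level of $\omega^*$. It suffices to find short formulae $\chi_i$.

Up to renaming there are finitely many pieces of length at most $c$. Fix a renaming of each piece of $S_i$ to a standard representative. The *profile* of an interpretation records, for each representative and each assignment to it, how many of the corresponding pieces receive that assignment. A profile consists of a bounded number of counts, so there are polynomially many profiles. Each has a definition of polynomial length, because threshold functions have formulae of polynomial length (Valiant 1984).

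Suppose that $x,x'\in\Omega_{S_i}$ have the same profile. Then $x'=\sigma(x)$ for a permutation $\sigma$ of $at(S_i)$ with $\sigma(S_i)=S_i$. By (N), $\sigma$ preserves $\le_i$. A strict inequality between $x$ and $\sigma(x)$ would give a strict cycle along the finite orbit of $x$. So $x$ and $x'$ lie on the same level, and $\chi_i$ is a disjunction of profile definitions. ∎

## 5 Operators Violating (R6)

In Lemmas 2–5, $\circ$ is admissible and $S$ is a fixed base for which $C_S$ is not ranked.

### 5.1 Independent comparisons

We call the elements of $\Omega=\Omega_S$ *letters*. An assignment to the union of $n$ copies of $S$ on disjoint atoms is a *word* in $\Omega^n$. We write $C$ for the function that Lemma 1 associates with any such union. Besides (C1) and (C2), conditions (N) and (S) give the following.

(C3) $C$ does not depend on which copies are used, and it commutes with permutations of the positions.

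(C4) $C(A\times B)=C(A)\times C(B)$.

From (C2) and (C4) we obtain a cancellation rule:
$$(t,s)\in C(A),\quad t\in B,\quad B\times\{s\}\subseteq A\quad\Longrightarrow\quad t\in C(B).\tag{2}$$

We first show that, whatever $C$ is, there are additive weights whose strict minimizers are always chosen. The statement is in the spirit of the derivation of scoring rules from symmetry and consistency (Young 1975). For a real function $f$ on letters and a word $w$, put $f(w)=\sum_j f(w_j)$.

**Lemma 2** *Let $F\subseteq\Omega$ have at least two letters. There is a nonconstant $f:F\to\mathbb R$ such that, for all $n\ge1$ and $t\in F^n$,*
$$t\in C\big(\{t\}\cup\{w\in F^n:f(w)>f(t)\}\big).$$

**Proof:** Let $\tau(w)\in\mathbb Z^F$ be the vector of letter counts of $w$. For an integer $r\ge1$, put $c_r=(2r,\dots,2r)$ and
$$B_r=\{w\in F^{2r|F|}:\ \|\tau(w)-c_r\|\le r\},$$
with the Euclidean norm. This set is nonempty and invariant under permutations of the positions.

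Choose $w_r\in C(B_r)$ and put $d_r=c_r-\tau(w_r)$. Write $d_r=\|d_r\|f_r$, where $f_r$ is a unit vector with coordinate sum zero, chosen arbitrarily if $d_r=0$. Restrict $r$ to a subsequence along which $f_r$ converges to some $f$. Then $f$ is a unit vector with coordinate sum zero, so it is nonconstant.

We claim that every fixed vector $e$ with $\langle f,e\rangle>0$ satisfies
$$\|e-d_r\|\le r\quad\text{for all large }r.\tag{3}$$
Take $r$ so large that $\|e\|\le r/2$, $\langle f_r,e\rangle\ge\langle f,e\rangle/2$ and $r\langle f,e\rangle/2\ge\|e\|^2$. If $\|d_r\|\le r/2$, then (3) follows from the triangle inequality. Otherwise,
$$\|e-d_r\|^2=\|d_r\|^2-2\|d_r\|\langle f_r,e\rangle+\|e\|^2\le r^2-\tfrac r2\langle f,e\rangle+\|e\|^2\le r^2.$$

Now fix $t\in F^n$, and let $B$ be the set in the statement. Take $r\ge n$ such that (3) holds for the finitely many vectors $e=\tau(w)-\tau(t)$ with $w\in B\setminus\{t\}$. Every letter of $F$ occurs at least $r$ times in $w_r$. By (C3), we may therefore rearrange $w_r$ as $(t,s)$.

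For $w\in B\setminus\{t\}$ we have $\tau(w,s)-c_r=e-d_r$. Hence $B\times\{s\}\subseteq B_r$, and (2) gives $t\in C(B)$. ∎

The next lemma is where we use that $C_S$ is not ranked.

**Lemma 3** *There are a set $F\subseteq\Omega$, a letter $y\in F\setminus C(F)$, distinct letters $u,v$ with $C(\{u,v\})=\{u,v\}$, and an integer $R\ge1$ such that $(y,u^n)\in C(D_n)$ for all $n\ge1$, where*
$$D_n=\{(y,u^n)\}\ \cup\ \big(F\times\{w\in\{u,v\}^n: v\text{ occurs at least }R\text{ times in }w\}\big).$$

**Proof:** Write $x\prec x'$ if $x'\notin C(\{x,x'\})$. By (C1), this relation is asymmetric.

*Case 1: for some $F$ and $y\in F\setminus C(F)$, no $u\in C(F)$ satisfies $u\prec y$.*

Let $A_n$ be the set of words in $F^{n+1}$ that contain $y$. Given $n$, put $N=n|F|$. By (C1) and (C3), $C(A_N)$ contains a word $(y,w_1,\dots,w_N)$. Replacing $w_j$ by any letter of $F$ leaves this word in $A_N$. So (2) gives $w_j\in C(F)$ for each $j$.

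Some $u\in C(F)$ occurs at least $n$ times, and we may rearrange the word as $(y,u^n,s)$. Since $A_n\times\{s\}\subseteq A_N$, rule (2) gives $(y,u^n)\in C(A_n)$.

One letter $u$ works for infinitely many $n$, and then for all $n$ by (2). Take $v=y$ and $R=1$. We have $u\in C(\{u,y\})$ by (C2), and $y\in C(\{u,y\})$ by the case assumption. Since $D_n\subseteq A_n$, (C2) finishes this case.

*Case 2: whenever $y\in F\setminus C(F)$, some $u\in C(F)$ satisfies $u\prec y$.*

Together with (C2), this says that $C(F)$ is always the set of $\prec$-minimal letters of $F$. The relation $\prec$ is transitive: if $x\prec y\prec z$, then $C(\{x,y,z\})=\{x\}$, so $x\prec z$ by the case assumption.

If the complement of $\prec$ were also transitive, $C_S$ would be ranked. So there are $x,y,z$ with $x\prec y$, $x\not\prec z$ and $z\not\prec y$. They are distinct, and transitivity gives $z\not\prec x$ and $y\not\prec z$. Thus both letters are chosen from $\{x,z\}$, and both from $\{y,z\}$.

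Put $F=\{x,y,z\}$, so that $y\notin C(F)$, and take $f$ from Lemma 2. As $f$ is nonconstant, one of the pairs $\{x,z\}$ and $\{y,z\}$ can be written $\{u,v\}$ with $f(u)<f(v)$. Choose $R\ge1$ with
$$R\,(f(v)-f(u))>f(y)-\min f.$$
Every other word of $D_n$ then has greater weight than $(y,u^n)$. Lemma 2 and (C2) give the conclusion. ∎

Fix $F,y,u,v,R$ as in Lemma 3. Encode the bit $0$ by $u^Rv^R$ and the bit $1$ by $v^Ru^R$. The code $\hat\alpha$ of a bit string $\alpha$ is the concatenation of the codes of its bits.

**Lemma 4** *Let $m\ge1$ and $A\subseteq F\times\{\hat\alpha:\alpha\in\{0,1\}^m\}$. Define the* row *of $\alpha$ as $A_\alpha=\{x:(x,\hat\alpha)\in A\}$.*

1. *If $A_\alpha=F$, then $(y,\hat\alpha)\notin C(A)$.*
2. *If $A_\alpha=\{y\}$, then $(y,\hat\alpha)\in C(A)$, whatever the other rows are.*

**Proof:** The first assertion follows from (2), since $y\notin C(F)$.

For the second, put $n=Rm$. Reorder the code positions so that $\hat\alpha$ becomes $u^nv^n$. Every other code then has at least $R$ letters $v$ among its first $n$ positions. Hence $A\subseteq D_n\times\{u,v\}^n$. By Lemma 3 and (C4), the word $(y,u^n,v^n)$ is chosen from this product. By (C2), it is chosen from $A$. ∎

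Thus one revision evaluates $2^m$ negations at once.

**Example 2** *In Example 1, take $F=\{x,y,z\}$, $u=z$, $v=y$ and $R=1$. Different codes are incomparable under inclusion, so a word can only be defeated from its own row. Under minimization of cardinality, by contrast, one word $(x,\hat\beta)$ defeats $(y,\hat\alpha)$ in every row.*

### 5.2 The dichotomy

Let $\Theta_0$ be a propositional formula over disjoint nonempty tuples of atoms $a,b_1,\dots,b_k$, where $k\ge1$. Define
$$\Theta_i=\neg\exists b_i\,\Theta_{i-1}\qquad(1\le i\le k).$$
Every prenex quantified formula with free variables $a$ and $k$ alternating blocks beginning with $\forall$ can be written as $\Theta_k$, by negating its matrix if necessary.

**Lemma 5** *There is a constant $c$ with the following property. From $\Theta_k$ one can construct in polynomial time a $c$-local input with $k$ strata and an atom $g_k$, and from each value $\alpha$ of $a$ an assignment $\omega_\alpha$ to the atoms of this input, such that:*

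1. *$\omega_\alpha\models\delta_k$ iff $\Theta_k(\alpha)$ is true;*
2. *$\delta_k\models g_k$ iff $\forall a\,\neg\Theta_k$ is true.*

*Different strata share no atom, and each stratum consists of copies of $S$ and one further atom.*

**Proof:** Introduce flag atoms $g_1,\dots,g_k$. The *$i$-th address* of an assignment is the string of its values on $a$, on the $b_j$ with $j>i$, and on the $g_j$ with $j\ne i$.

The stratum $S_i$ uses fresh atoms and consists of:

- an atom $p_i$;
- one copy of $S$, whose letter we denote by $s_i$;
- $2R$ copies of $S$ for each bit of the $i$-th address, called its address copies.

For $0\le\ell\le k$, call an assignment a *world of level $\ell$* if the following hold for every $i$:

- $p_i$ is false, and the address copies of $S_i$ hold the code of the $i$-th address;
- if $i\le\ell$, then $g_i$ and all atoms of $b_i$ are false, and $s_i=y$;
- if $i>\ell$, then $g_i$ is true and $s_i\in F$.

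Let the models of $\phi$ be all worlds of positive level, together with the worlds of level $0$ that satisfy $\Theta_0$. Since $S,F,y,u,v,R$ are fixed, the strata and $\phi$ can be written down in polynomial time. The strata are consistent and $c$-local for a constant $c$. By (R1), every model of every $\delta_i$ is a world.

We prove the following by induction on $i$.

$(*)$ *All worlds of level greater than $i$ satisfy $\delta_i$. A world of level $i$ satisfies $\delta_i$ iff it satisfies $\Theta_i$.*

For $i=0$ this is the definition of $\phi$. Let $i\ge1$. The formula $\delta_{i-1}$ is satisfied by the worlds of level $k$ and entails $\neg p_i$. Therefore $\delta_i=S_i\circ\delta_{i-1}$.

Let $A$ be the set of words that the models of $\delta_{i-1}$ assign to the copies of $S$ in $S_i$. It has the form required in Lemma 4. By (S), the constant value of $p_i$ does not affect the choice. So, by (1), a model of $\delta_{i-1}$ satisfies $\delta_i$ iff its word is in $C(A)$.

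Let $\omega$ be a world of level $\ell\ge i$, with $i$-th address $\beta$. By induction it satisfies $\delta_{i-1}$, and its word is $(y,\hat\beta)$. Its flags are $0^\ell1^{k-\ell}$. Two different flag strings of this form agree outside position $i$ only when their levels are $i-1$ and $i$.

If $\ell>i$, all worlds with $i$-th address $\beta$ therefore have level $\ell$. So $A_\beta=\{y\}$, and $\omega\models\delta_i$ by Lemma 4.

If $\ell=i$, the worlds with this address have level $i$ or $i-1$. Those of level $i$ contribute only $y$ to the row. Those of level $i-1$ have arbitrary values of $b_i$ and arbitrary $s_i\in F$, and they satisfy $\delta_{i-1}$ exactly when they satisfy $\Theta_{i-1}$. So $A_\beta=F$ if $\omega\models\exists b_i\,\Theta_{i-1}$, and $A_\beta=\{y\}$ otherwise. By Lemma 4, $\omega\models\delta_i$ iff $\omega\models\Theta_i$. This proves $(*)$.

Let $\omega_\alpha$ be the unique world of level $k$ in which $a=\alpha$. The first assertion is $(*)$ for $i=k$. The second follows because the $\omega_\alpha$ are exactly the worlds in which $g_k$ is false. ∎

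Proposition 1 and Lemma 5 give our main result.

**Theorem 1** *Let $\circ$ be admissible.*

*(a) If $\circ$ satisfies (R6), then inference with arbitrarily many strata is in $\Sigma_2^{p,\mathrm{Cmp}}\cap\Pi_2^{p,\mathrm{Cmp}}$. For every $c$, the operator is compact on $c$-local inputs, even without new atoms.*

*(b) If $\circ$ violates (R6), there is a constant $c$ such that, on $c$-local inputs:*

- *inference with $k$ strata is $\Pi^p_{k+1}$-hard, for each $k\ge1$;*
- *inference with arbitrarily many strata is PSPACE-hard;*
- *compactness for one stratum implies $\mathrm{coNP}\subseteq\mathrm{NP/poly}$;*
- *compactness for arbitrarily many strata implies $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$.*

**Proof:** Part (a) is Proposition 1.

In part (b), Lemma 1 provides a base for which $C_S$ is not ranked, so Lemma 5 applies. The sentence $\forall a\,\neg\Theta_k$ is a general quantified sentence with $k+1$ alternating blocks beginning with $\forall$. This gives both hardness statements.

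Let $L\in\mathrm{PSPACE}$. The standard reduction, with the input bits left free, defines $L\cap\{0,1\}^n$ by a quantified formula $\Theta_k(a)$ of length polynomial in $n$. If $L\in\mathrm{coNP}$, we can take $k=1$. Apply Lemma 5, and suppose that $\eta_n$ is a compact representation of the result. Then $\alpha\in L$ iff $\eta_n$ is consistent with the conjunction of literals describing $\omega_\alpha$. With $\eta_n$ as advice, this is an NP test. ∎

**Corollary 1** *Suppose that PH does not collapse, and let $\circ$ be admissible.*

1. *(R6) holds iff $\circ$ is compact on $c$-local inputs for every $c$.*
2. *If $\mathrm{Cmp}\in\mathrm{PH}$, then (R6) holds iff inference is in PH.*
3. *If $\mathrm{Cmp}\in\mathrm{P}$, then (R6) holds iff inference with one stratum is not $\Pi_2^p$-hard.*

## 6 Particular Cases

### 6.1 Case 1: Operators generated by selection rules

Many operators list the possible sets of changes and then select some of them as minimal.

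**Definition 5** *A* selection rule *$\gamma$ maps each nonempty finite family of finite sets to a nonempty subfamily, subject to the following conditions.*

(G1) *Symmetry: $\gamma$ commutes with injective relabellings of the elements.*

(G2) *If $\mathcal B\subseteq\mathcal A$ is nonempty, then $\gamma(\mathcal A)\cap\mathcal B\subseteq\gamma(\mathcal B)$.*

(G3) *Separability: if $\bigcup\mathcal A$ and $\bigcup\mathcal B$ are disjoint, then $\gamma$ selects from $\{X\cup Y:X\in\mathcal A,Y\in\mathcal B\}$ exactly the sets with $X\in\gamma(\mathcal A)$ and $Y\in\gamma(\mathcal B)$.*

(G4) $\gamma(\{\emptyset,\{e\}\})=\{\emptyset\}$.

A rule generates two operators through (1), with result $\bot$ for unsatisfiable $\phi$.

- *Formula-based.* Let $V(x)$ be the set of formulae of $S$ that are false in $x$. Then $x\in A$ is chosen iff $V(x)\in\gamma(\{V(x'):x'\in A\})$.
- *Model-based.* Let $m\triangle x$ be the set of atoms on which $m,x\in\Omega_S$ differ. Then $x\in A$ is chosen iff some $m\models S$ satisfies $m\triangle x\in\gamma(\{m'\triangle x':m'\models S,\ x'\in A\})$.

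Both are admissible. Conditions (R1), (R3), (R4′) and (I) hold by construction, while (G1), (G2) and (G3) give (N), (R5) and (S), respectively.

Selecting the sets of least cardinality gives the cardinality-maximal operator and Dalal's operator (Dalal 1988). These are the two cases studied by Qi et al. (2005). Selecting the inclusion-minimal sets gives inclusion-maximal base revision (Fagin et al. 1983) and Satoh's operator (Satoh 1988).

**Theorem 2** *For every selection rule other than least cardinality, both generated operators have all the properties in Theorem 1(b), even when the strata are pairwise disjoint sets of atoms.*

**Proof:** By (G1), $\gamma$ differs from least cardinality on a family of subsets of some finite set $S$ of atoms. Identify assignments with their sets of false atoms. For both operators, $C_S$ is then the restriction of $\gamma$ to families of subsets of $S$.

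Suppose that $C_S$ is ranked. Two sets of equal size are exchanged by a permutation, so they are tied by (G1). By (G3) and (G4), $X$ is strictly preferred to $X\cup\{e\}$ for $e\notin X$. So the ranking is by cardinality, a contradiction. Lemma 5 therefore applies to this $S$. ∎

For the two remaining operators, the familiar upper bounds hold (compare Nebel 1998, Cadoli et al. 1999). The optimal distance, or number of false formulae, is found for each stratum in turn by NP queries. Conjoining these bounds with $\phi$ represents the result, using a fresh copy of each stratum in Dalal's case. So both operators are compact on all inputs, and inference is in $\Delta_2^p$.

**Example 3** *For $\rho\ge1$, let $\gamma_\rho$ discard $X$ iff some $Y$ in the family satisfies $|X\setminus Y|-\rho|Y\setminus X|>0$. Sets of least cardinality are never discarded, and (G1), (G2) and (G4) are immediate. Condition (G3) holds because this expression is additive over disjoint parts and vanishes at $Y=X$.*

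*The rule $\gamma_1$ is least cardinality. For $\rho>1$, two disjoint sets of sizes $h$ and $h+1$ are both kept once $h+1\le\rho h$. So every $\rho>1$, however close to $1$, makes inference PSPACE-hard.*

The lower bounds are tight for such rules.

**Proposition 2** *Suppose that a selection rule other than least cardinality discards $X$ exactly when some member of the family dominates $X$, where domination is decidable in polynomial time. For both generated operators, inference is $\Pi^p_{k+1}$-complete with $k\ge1$ strata and PSPACE-complete in general.*

**Proof:** Hardness is Theorem 2. In the model-based case, $\omega\models\delta_i$ iff $\omega\models\delta_{i-1}$ and either $\omega\models S_i$ or the following holds: there is $m\models S_i$ such that, for all $m'\models S_i$ and $\omega'\models\delta_{i-1}$, we have $\omega'\not\models S_i$ and $m'\triangle\omega'|_{S_i}$ does not dominate $m\triangle\omega|_{S_i}$.

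By induction this condition is in $\Sigma^p_{i+1}$, so inference is in $\Pi^p_{k+1}$. Recursive evaluation uses polynomial space even when $k$ is part of the input. The formula-based case is the same, with $V$ in place of the difference sets. ∎

### 6.2 Case 2: Pointwise operators

Three classical operators violate (I). Winslett's operator keeps $\omega\models\phi$ if, for some interpretation $m\models S$, the set $m\triangle\omega$ is inclusion-minimal as $\omega$ ranges over the models of $\phi$ (Winslett 1988). Here differences are taken over all atoms of the input. Forbus's operator uses least cardinality instead (Forbus 1989). Borgida's operator agrees with Winslett's when $S\cup\{\phi\}$ is inconsistent (Borgida 1985). A direct version of Lemma 5 covers all three.

**Proposition 3** *Inference with arbitrarily many strata is PSPACE-complete for the operators of Winslett, Forbus and Borgida.*

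**Proof:** Membership follows by recursive evaluation, as in Proposition 2.

For hardness, use dummy variables to write a quantified sentence as $\Theta_k$, with no free variables and with each $b_i$ a single variable. Put $S_i=\{p_i,q_i^0,q_i^1\}$. In a world of level $\ell$, all $p_i$ are false, and the pairs $q_i^0,q_i^1$ with $i\le\ell$ are false. Each later pair has exactly one true atom, which encodes $b_i$. Define $\phi$ as in Lemma 5.

We prove $(*)$ again. Let $\omega$ have level at least $i$. Call a model of $\delta_{i-1}$ a *rival* of $\omega$ if it is obtained from $\omega$ by making one of $q_i^0,q_i^1$ true. By induction, a rival exists iff $\omega$ has level $i$ and satisfies $\exists b_i\,\Theta_{i-1}$.

If $\omega'$ is a rival, then $m\triangle\omega'\subsetneq m\triangle\omega$ for every $m\models S_i$. So all three operators discard $\omega$.

Otherwise, obtain $m$ from $\omega$ by making the atoms of $S_i$ true. Then $\omega$ is at distance $3$ from $m$. Every world falsifies at least two atoms of $S_i$, so a closer model of $\delta_{i-1}$ would be a rival. Hence all three operators keep $\omega$.

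Thus $\delta_k\models q_k^0\vee q_k^1$ iff $\Theta_k$ is false. ∎

### 6.3 The role of the assumptions

Unless PH collapses, none of (R5), (S) and (N) can be removed from Theorem 1(b). Each operator below satisfies all the other conditions of Definition 4 and violates (R6), yet its inference problem is in PH.

**Example 4** *(Without (R5).) Conjoin $\phi$ with the formulae common to all inclusion-maximal subsets of $S$ consistent with $\phi$. In the notation of Example 1, this chooses $\{q\}$ and $\{r\}$ from $\{\{q\},\{r\},\{p,q\}\}$, but both members of $\{\{r\},\{p,q\}\}$. Each step is computed by $\Sigma_2^p$ queries, so inference is in $\Delta_3^p$.*

**Example 5** *(Without (S).) Keep the models of $\phi$ that falsify at most one formula more than the optimum. Three assignments with consecutive costs refute (R6). Each step adds one cardinality constraint, so inference is in $\Delta_2^p$.*

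**Example 6** *(Without (N).) Fix three atoms $p,q,r$. First minimize the number of false formulae in $S\setminus\{p,q,r\}$. Then minimize, under inclusion, the false part of $S\cap\{p,q,r\}$. Example 1 refutes (R6). Each step adds a cardinality constraint and a formula in three atoms, so inference is in $\Delta_2^p$.*

## 7 Conclusions

Postulate (R6) is usually defended as a principle of minimal change. For admissible operators it also decides the cost of conflict resolution. With it, all strata combine into one minimization. Without it, each stratum can simulate a further quantifier block. Among the operators generated by selection rules, the two chosen by Qi, Liu and Bell are therefore the only ones whose inference problem lies in PH, unless PH collapses.

We do not know whether condition (I) can be removed from Theorem 1(b). Proposition 3 shows that PSPACE-hardness persists for three classical operators that violate it.
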